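# Breakdown of wavelet M-estimators in additive models with independent covariates under marginally bounded contamination

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks how many vertical outliers a wavelet M-estimator of an additive model can absorb when the outliers may cluster. We bound only their proportion given each single covariate, so whole regions of the design may be contaminated. The results concern independent uniform covariates, symmetric unimodal errors, and global minimizers with a vanishing penalty and a resolution that does not grow too fast. For a bounded loss with supremum 1 and mean $b$ at the errors, the breakdown point is exactly $(1-b)/(4-2b)$ for every number $p\ge2$ of components. This is half of its value in the location model. No estimator exceeds $1/4$, and the Cauchy loss attains $1/4$ for every $p\ge2$. Convex Lipschitz losses are optimal for $p=2$ and never fall below $1/10$, but they do not exceed $7/32$ when $p\ge6$ and the errors are integrable. At normal errors, Tukey's biweight with its usual tuning is therefore less robust than Huber's loss with two components and more robust with six or more. The main tool is a dimension-free trimming inequality for additive functions.

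**Keywords** Additive regression · Breakdown point · Contamination · Littlewood–Offord inequality · M-estimation · Wavelets

**Mathematics Subject Classification** Primary 62G35 · 62G08; Secondary 60E15

## 1 Introduction

Wavelets are used in additive regression because they follow local features of the components. Robust losses are used because they ignore anomalous responses. Amato et al. (2022) combine the two, and prefer bounded losses to convex ones on grounds of robustness. In their theory and simulations, however, outliers occur independently of the covariates. The two aims conflict when outliers cluster, since a cluster resembles a local feature.

The usual breakdown point says little about this conflict. With $K$ basis functions per component, an unpenalized fit can be ruined by the $O(n/K)$ responses lying under one of them. But those responses fill an entire slab $\{x:x^j\in I\}$. A cluster that occupies only part of each slab is contradicted by the clean observations in the rest of it. This suggests a different question: *what proportion of every slab may be contaminated, and how does the answer depend on the loss and on the number of components?*

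More precisely, consider the additive model

$$Y=f(\mathbf X)+\varepsilon,\qquad f(x)=\mu+\sum_{j=1}^pf_j(x^j).\tag{1}$$

Given $\mathbf X=x$, and independently of $\varepsilon$, the response is replaced with probability $\pi(x)$ by a draw from an arbitrary law $Q_x$. We call $\pi$ *admissible at level* $\eta$ if

$$\mathbb E\{\pi(\mathbf X)\mid X^j\}\le\eta\quad\text{a.s.},\qquad j=1,\dots,p.\tag{2}$$

With uniform covariates, level $1/5$ allows every response with $(X^1,X^2)\in[0,1/5]^2$ to be wrong. It also allows a fully contaminated periodic diagonal band holding a fifth of the data.

One might expect the tolerable level to decay with $p$, since large errors in different components can cancel. For independent uniform covariates and symmetric unimodal errors, we show that it does not. The breakdown point of a globally minimized bounded loss is half its location value for every $p\ge2$ (Theorem 2). The Cauchy loss attains the optimal value $1/4$, which convex losses miss when $p\ge6$ and the errors are integrable (Theorems 1 and 4).

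The closest earlier work is that of Terbeck and Davies (1998). They characterize the identifiable outlier patterns in two-way tables and show that the $L^1$ fit recovers them. Theorem 1 and our result for convex losses with $p=2$ are simple continuous counterparts of theirs. Bounds on the corrupted fraction of each row and column are also standard in robust matrix decomposition (Chandrasekaran et al. 2011). We know of no published threshold under (2) for three or more nonparametric components.

For bounded losses in the location model, Huber (1984) obtained a breakdown point whose limit is $(1-b)/(2-b)$. Mizera and Müller (1999) showed that slowly varying losses have maximal ordinary breakdown point at fixed designs, which suggested the Cauchy loss here. For Gaussian linear designs, $L^1$ regression tolerates a fraction of about $0.239$ of corrupted responses, and a smaller one for random signs (Dwork et al. 2007; Karmalkar and Price 2019). Diakonikolas et al. (2026) study the linear model with constant $\pi$. These results do not address localized bases of growing resolution under (2).

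Section 2 defines the estimators and the breakdown point. Section 3 contains the results and their proofs. Section 4 gives numerical values, and Sect. 5 concludes.

## 2 Robust M-type wavelet estimation under marginal contamination

Let $\mathcal A$ be the space of functions $u(x)=u_0+\sum_ju_j(x^j)$ with $u_j\in L^2[0,1]$. We identify $u$ with the random variable $u(\mathbf X)$ and put

$$\|u\|_*=\|u\|_2+\max_j(\operatorname{ess\,sup}u_j-\operatorname{ess\,inf}u_j).$$

**Assumption 1** (Design and errors) The vector $\mathbf X$ is uniform on $[0,1]^p$, $p\ge2$, and $f\in\mathcal A$. The error is independent of $\mathbf X$ and has a fixed symmetric unimodal density.

**Assumption 2** (Losses) The loss $\ell$ is even, Lipschitz and nondecreasing on $\mathbb R^+$, with $\ell(0)=0$. After multiplication by a positive constant, it is of one of the following types.

- *Bounded*: $\sup\ell=1$. We then write $b=\mathbb E\ell(\varepsilon)<1$. Examples are Tukey's biweight $1-(1-z^2/M^2)_+^3$ and the Welsh loss $1-e^{-z^2/M^2}$.
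- *Logarithmic*: $\ell(z)-\log(1+|z|)$ is bounded. An example is the Cauchy loss $\frac12\log(1+z^2/M^2)$.
- *Convex*: $\ell$ is convex and $\ell(z)/|z|\to1$ as $|z|\to\infty$. Examples are the Huber and $L^1$ losses.

Let $\varphi$ be a bounded, compactly supported, orthonormal scaling function. For $K=2^J$, let $\mathcal V_K$ be the span of the periodizations $\varphi_k$ of $\varphi(K\cdot-k)$. Let $\mathcal A_K$ consist of the additive functions with components in $\mathcal V_K$. These spaces are nested and contain the constants, and their union is dense in $\mathcal A$.

Given $n$ independent observations, put $\mathcal L_n(g)=n^{-1}\sum_i\ell(Y_i-g(\mathbf X_i))$. A *wavelet M-estimator* is a sequence $\hat f_n\in\mathcal A_{K_n}$, with $K_n\to\infty$, such that

$$\mathcal L_n(\hat f_n)\le\mathcal L_n(g)+o_P(1)\quad\text{for every fixed }g\in\textstyle\bigcup_K\mathcal A_K.\tag{3}$$

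This covers the global minimizers of the criterion of Amato et al. (2022),

$$\mathcal L_n(g)+\sum_jp_{\lambda\sqrt K}(\|\boldsymbol\gamma^{(j)}\|_2),\qquad\|\boldsymbol\gamma\|_1\le R,$$

where $\boldsymbol\gamma^{(j)}$ holds the wavelet coefficients of $g_j$. Their penalties satisfy $0\le p_\xi(t)\le\xi t$, so it suffices that $\lambda\sqrt K\to0$, that $R\to\infty$, and that the intercept be fitted jointly. Hard thresholding the orthonormal wavelet coefficients at level $\nu$ moves the fit by at most $\nu\sqrt{Kp}$ in $L^2$. It therefore changes none of the breakdown points below if $K\nu^2\to0$.

Let $\mathcal P_\eta(f)$ be the set of laws obtained from (1) with $\pi$ admissible at level $\eta$. An estimator is *stable at level* $\eta$ if

$$\lim_{T\to\infty}\ \sup_{f\in\mathcal A}\ \sup_{P\in\mathcal P_\eta(f)}\ \limsup_{n\to\infty}\ \mathbb P\{|\hat f_n(\mathbf X)-f(\mathbf X)|>T\}=0,\tag{4}$$

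where $\mathbf X$ is a new design point. Its *marginal breakdown point* $\eta^*$ is the supremum of the levels at which it is stable. The dimension is fixed in (4), but our stability bounds will not depend on it.

We use two standard facts about a class of sets of VC dimension $d$ (see Boucheron et al. 2005). First, the expected uniform deviation of the empirical measure $P_n$ is at most $C\sqrt{d/n}$. Second, for fixed $\alpha>0$, with probability tending to one,

$$|P_n(E)-P(E)|\le\alpha P(E)+C_\alpha\frac{d\log n}{n}\quad\text{for all }E\text{ in the class}.\tag{5}$$

## 3 Main statistical results

We begin with a limit that applies to all procedures. Let

$$\chi(x)=1\{x^1\le\tfrac12\}-1\{x^2\le\tfrac12\},\qquad G=\{\chi\ne0\},$$

so that $\mathbb P(G\mid X^j)=1/2$ for every $j$.

**Theorem 1** *Under Assumption 1, no estimator is stable at level $1/4$.*

*Proof* Let $Y=\varepsilon$ off $G$. On $G$, let $Y$ equal $\varepsilon$ or $H\chi+\varepsilon$ with equal probabilities. This law belongs to both $\mathcal P_{1/4}(0)$ and $\mathcal P_{1/4}(H\chi)$. At each point of $G$, any estimate is at distance at least $H/2$ from one of the two regression functions. Since $H$ is arbitrary, (4) fails. □

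Our main result concerns bounded losses. For these, write $\mathcal L(g)=\mathbb E\ell(Y-g(\mathbf X))$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold with a bounded loss and that $K_n=o(n)$. Then every wavelet M-estimator has*

$$\eta^*=\frac{1-b}{4-2b}.$$

*For each smaller $\eta$ there is a constant $C$, depending only on $\eta$, $\ell$ and the error law, with the following property. For all $p$, all $f,g\in\mathcal A$ and all $P\in\mathcal P_\eta(f)$, some $u'\in\mathcal A$ satisfies*

$$\|u'\|_*\le C,\qquad\mathbb P(g-f\ne u')\le C\{\mathcal L(g)-\inf_{\mathcal A}\mathcal L\}.\tag{6}$$

The proof removes the large values of all components of $g-f$ simultaneously, and compares the improvement on clean data with the cost on outliers. The first lemma limits how often large values can cancel. It starts from the antichain argument of Erdős (1945).

**Lemma 1** *Let $\xi_j$ be finitely many independent Bernoulli variables with parameters $q_j\le1/2$. Put $\Lambda=\sum q_j$ and $P_0=\prod(1-q_j)$. Let $S=v+\sum d_j\xi_j$, and let $I$ be a closed interval whose length is less than every $|d_j|$. Then*

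$$\mathbb P(S\in I)\le\tfrac12+\tfrac12P_0(1-\Lambda)_+.$$

*If $v\notin I$, then $\mathbb P(S\in I)\le1/2$.*

*Proof* Discard the variables with $q_j=0$. For a nondegenerate product measure on $\{0,1\}^m$, the conditional probabilities of an antichain given the levels of the cube sum to at most one (Yehuda and Yehudayoff 2021, Theorem 3; see also Harper 1974). After flipping the coordinates with $d_j<0$, the event $\{S\in I\}$ is an antichain. Hence, with $N=\sum\operatorname{sign}(d_j)\xi_j$, $\rho_k=\mathbb P(N=k)$ and $\alpha_k=\mathbb P(S\in I\mid N=k)$,

$$\mathbb P(S\in I)=\sum_k\alpha_k\rho_k,\qquad\sum_k\alpha_k\le1.$$

Suppose first that $\Lambda\le1$. For odd $k$ we have $\rho_k\le\{1-\prod(1-2q_j)\}/2\le1/2$. For $|k|\ge2$, Markov's inequality gives $\rho_k\le\Lambda/2\le1/2$.

To bound $\rho_0$, put $x_j=q_j/(1-q_j)\le1$. Let $e_k$, $e_k^+$ and $e_k^-$ be the elementary symmetric polynomials of all the $x_j$, of those with $d_j>0$, and of those with $d_j<0$. Then

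$$\rho_0=P_0\sum_{k\ge0}e_k^+e_k^-,\qquad\sum_{k\ge0}e_k=1/P_0.$$

Since $e_1\le2\Lambda\le2$, we may assume by symmetry that $e_1^+\le1$, so that $e_k^+\le e_{k-1}^+$. For $k\ge2$ this gives $2e_k^+e_k^-\le e_{2k-1}+e_{2k}$. For $k=1$, the inequality $x_j-q_j\ge x_j^2/2$ gives

$$2e_1^+e_1^-\le\tfrac12e_1^2=e_2+\tfrac12\sum x_j^2\le e_1+e_2-\Lambda.$$

Summing over $k$ yields $2\rho_0\le1+P_0(1-\Lambda)$, which proves the first claim.

Next, $1/P_0\le4^\Lambda\le3+\Lambda$, so the last bound implies $\rho_0\le2P_0$. If $v\notin I$, then $\alpha_0\le1-P_0/\rho_0\le1/2$. The second claim is clear if $\rho_0\le1/2$. Otherwise,

$$\mathbb P(S\in I)\le\alpha_0\rho_0+(1-\alpha_0)(1-\rho_0)\le\tfrac12.$$

Finally, let $\Lambda>1$ and put $q_j'=q_j/\Lambda$. The law of $\xi_j$ is a mixture of the Bernoulli laws with parameters $q_j'$ and $1-q_j'$. Given the mixture labels, $S$ has the original form with parameters $q_j'$, another $v$, and some $d_j$ reversed in sign. Since $\sum q_j'=1$, the bound $1/2$ applies. □

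The next lemma is the trimming inequality.

**Lemma 2** *For $0<\delta\le1/64$ there is a constant $C_\delta$, independent of $p$, with the following property. Let $h>0$, and let $w:\mathbb R\to[0,1]$ be measurable with $w\le\delta$ outside $[-h,h]$. Let $u\in\mathcal A$ satisfy $\mathbb Ew(u)\ge\frac12+5\delta$. Then one can replace each $u_j$ by a constant on a set of the form $B_j=\{|u_j-m_j|>H\}$ so that the resulting function $u'$ satisfies*

$$\|u'\|_*\le C_\delta h,\qquad\mathbb Ew(u')-\mathbb Ew(u)\ge(\tfrac12-16\delta)\Lambda,\quad\text{where }\Lambda=\sum_j|B_j|.$$

*Proof* By scaling, take $h=1$. Move constants into $u_0$ so that each $u_j$ has median $0$. Put $A=\mathbb Ew(u)$, and note that

$$\mathbb P(|u|\le1)\ge\tfrac12+4\delta.\tag{7}$$

*Step 1: choice of $H$.* By (7) and Fubini's theorem, each $u_j$ gives mass more than $1/2$ to a closed interval of length $2$. That interval contains the median, so $\mathbb P(|u_j|>2)<1/2$.

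Esseen (1968) showed that a sum of independent variables $u_j$ falls in an interval of length $2$ with probability at most $C\{\sum_j\mathbb E\min(\tilde u_j^2,1)\}^{-1/2}$. Here $\tilde u_j$ is the difference of two independent copies of $u_j$. Combine this with (7) and the symmetrization inequality $\mathbb P(|u_j|>t)\le2\mathbb P(|\tilde u_j|>t)$. For an absolute constant $C_0$ and all $t\ge1$, we obtain

$$\Lambda(t):=\sum_j\mathbb P(|u_j|>t)\le C_0,\qquad\sum_j\mathbb E\min(u_j^2,t^2)\le C_0t^2.\tag{8}$$

Fix $D\ge16$ with $128C_0/D^2\le\delta$. Among the numbers $t=2D^k$, $0\le k\le C_0/\delta$, there is one with $\Lambda(t)-\Lambda(Dt)\le\delta$. Set $H=Dt$, $B_j=\{|u_j|>H\}$ and $q_j=|B_j|<1/2$. The value of $H$ is bounded in terms of $\delta$ alone.

*Step 2: the moderate part.* Let $U_j$ and $W_j$ have the laws of $u_j$ given $B_j^c$ and given $B_j$. Let $\xi_j$ be Bernoulli with parameter $q_j$, and take all these variables independent. Omitting terms with $q_j=0$ from the first sum, we have

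$$u\overset{d}{=}U+\sum_j(W_j-U_j)\xi_j,\qquad U=u_0+\sum_jU_j.$$

The choice of $t$ gives $\mathbb P(\max|U_j|>t)\le2\delta$. By (8), the variance of $\sum U_j1\{|U_j|\le t\}$ is at most $2C_0t^2$. By Chebyshev's inequality, there is a number $v$ for which the event

$$\Omega=\{\max_j|U_j|\le t,\ |U-v|\le H/8\}$$

has probability at least $1-3\delta$. This event is independent of $\xi$, and on it $|W_j-U_j|>2H/3$.

Apply Lemma 1 on $\Omega$, conditionally on the $U_j$ and $W_j$, with $I=[-1,1]$. If $\Lambda\ge1$ or $|v|>H/8+1$, it gives $\mathbb P(|u|\le1)\le\frac12+3\delta$, contrary to (7). Hence $\Lambda<1$, $P_0\ge4^{-\Lambda}\ge1/4$, and $|U|\le H/4+1\le H/3$ on $\Omega$.

*Step 3: the gain.* Apply Lemma 1 again, with $I=[-H/3,H/3]$. On $\Omega$ the outcome $\xi=0$ gives $u\in I$. The conditional probability of $\{u\in I,\ \xi\ne0\}$ is therefore at most $\frac12(1-P_0)-\frac12P_0\Lambda$. Moreover, $w\le\delta$ off $I$, $\mathbb P(\xi\ne0)\le\Lambda$ and $\mathbb P(\Omega^c,\ \xi\ne0)\le3\delta\Lambda$. Thus

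$$A\le P_0\,\mathbb Ew(U)+\tfrac12(1-P_0)-\tfrac12P_0\Lambda+4\delta\Lambda.$$

Since $A\ge1/2$ and $P_0\ge1/4$, it follows that $\mathbb Ew(U)-A\ge(\frac12-16\delta)\Lambda$.

Now draw constants $c_j$ independently from the laws of the $U_j$, and replace $u_j$ by $c_j$ on $B_j$. Averaged over these draws, $u'(\mathbf X)$ has the law of $U$. Some choice with all $|c_j|\le H$ therefore gives $\mathbb Ew(u')\ge\mathbb Ew(U)$.

For this choice $|u_j'|\le\min(|u_j|,H)$, so $\operatorname{Var}u'\le C_0H^2$ by (8). Also $\mathbb P(|u'|\le1)>1/2$, so $|\mathbb Eu'|\le1+H\sqrt{2C_0}$. This bounds $\|u'\|_*$. □

*Proof of Theorem 2* Put $w(z)=\{1-\mathbb E\ell(\varepsilon-z)\}/(1-b)$. Symmetry and unimodality give $0\le w\le w(0)=1$, and $w$ vanishes at infinity. Let $\theta=\eta(2-b)/(1-b)$, so that $\eta<(1-b)/(4-2b)$ means $\theta<1/2$.

Suppose that $u$ and $u'$ agree outside a set $E$ with $\mathbb E\pi1_E\le\eta\Lambda$. Then

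$$\begin{aligned}\mathcal L(f+u)-\mathcal L(f+u')&\ge(1-b)\,\mathbb E\big[(1-\pi)\{w(u')-w(u)\}\big]-\mathbb E\pi1_E\\&\ge(1-b)\{\mathbb Ew(u')-\mathbb Ew(u)-\theta\Lambda\}.\end{aligned}\tag{9}$$

Assume $\theta<1/2$, and set

$$\delta=\frac{1/2-\theta}{32},\qquad u=g-f,\qquad e=\frac{\mathcal L(g)-\inf_{\mathcal A}\mathcal L}{1-b}.$$

If $e>\delta$, then (6) holds with $u'=0$. Otherwise, (9) with $u'=0$ and $\Lambda=1$ gives $\mathbb Ew(u)\ge1-\theta-e\ge\frac12+5\delta$. Take $u'$ from Lemma 2. By (2), the set $E=\bigcup_j\{x^j\in B_j\}$ satisfies $\mathbb E\pi1_E\le\eta\Lambda$. A second use of (9) gives

$$e\ge(\tfrac12-16\delta-\theta)\Lambda=16\delta\Lambda.$$

Since $\mathbb P(u\ne u')\le\Lambda$, this proves (6).

For $g\in\mathcal A_K$, the function $\ell(y-g(x))$ is an average of indicators of sets $\{|y-g(x)|>a\}$. These sets form a class of VC dimension $O(Kp)$, so

$$\mathbb E\sup_{\mathcal A_K}|\mathcal L_n-\mathcal L|\le C\sqrt{Kp/n}.\tag{10}$$

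Together with (3) and density, this gives $\mathcal L(\hat f_n)\to\inf_{\mathcal A}\mathcal L$ in probability, at any contamination level. When $\theta<1/2$, (6) bounds the upper limit in (4) by $C^2/T^2$. This proves stability.

Conversely, let $(1-b)/(4-2b)<\eta\le1/2$. Take $f=0$, $\pi=2\eta1_G$, and outliers equal to $H\chi(x)$. Then $\mathcal L(H\chi)\le(b+1-2\eta)/2$, while every $g$ satisfies

$$\mathcal L(g)\ge(1-\eta)b+\eta\,\ell(H/2)-\mathbb P(|g|>H/2).$$

Put $a=(2-b)\eta-(1-b)/2>0$. For large $H$ these bounds give

$$\mathcal L(g)-\mathcal L(H\chi)\ge a/2-\mathbb P(|g|>H/2).$$

Hence $\liminf_n\mathbb P(|\hat f_n(\mathbf X)|>H/2)\ge a/2$ for all large $H$, and (4) fails. □

For Haar wavelets there is a nonasymptotic version. At a lower level, it allows both the positions and the values of the outliers to be chosen after seeing the sample.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold with a bounded loss, that $\varphi=1_{[0,1)}$, and that $\eta<(1-b)/4$. Fix $f_K\in\mathcal A_K$. With probability at least $1-e^{-Kp}$, a clean sample from (1) has the following property. Alter at most $\eta n/K$ responses in each of the $Kp$ dyadic slabs of width $1/K$, and let $g\in\mathcal A_K$ satisfy $\mathcal L_n(g)\le\inf_{\mathcal A_K}\mathcal L_n+\tau$. Then $g-f_K$ agrees with some $u'$ satisfying $\|u'\|_*\le C$ outside at most*

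$$CK\big(\sqrt{Kp/n}+\|f-f_K\|_1+\tau\big)$$

*slabs. The constant depends only on $\eta$, $\ell$ and the error law.*

In particular, there is no exceptional slab if $f=f_K$ and both $K^3p/n$ and $K\tau$ are small enough.

*Proof* Apply (10) and the bounded differences inequality to the clean sample. With the stated probability, the clean empirical loss of $f_K+u$ is within

$$r_n=C\big(\sqrt{Kp/n}+\|f-f_K\|_1\big)$$

of $1-(1-b)\mathbb Ew(u)$ for all $u\in\mathcal A_K$.

A union of slabs of total width $\Lambda$ contains at most $\eta n\Lambda$ altered responses. Each of them changes a difference of two losses by at most $2$. Hence the final bound in (9) holds for $\mathcal L_n$ and such unions, up to an error $2r_n$, with $\theta=2\eta/(1-b)<1/2$.

For $u\in\mathcal A_K$, the sets $B_j$ of Lemma 2 are unions of dyadic cells, and $u'\in\mathcal A_K$. Repeat the proof of (6) with $e=(\tau+2r_n)/(1-b)$. If $e\le\delta$, there are $K\Lambda\le Ke/(16\delta)$ exceptional slabs. If $e>\delta$, declare all $K$ slabs of the first covariate exceptional. □

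We turn to unbounded losses.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold and that $K_n^2\log n=o(n)$. Every wavelet M-estimator has the following properties.*

*(i) With a logarithmic loss, $\eta^*=1/4$ for all $p\ge2$.*

*(ii) With a convex loss, $\eta^*=1/4$ for $p=2$, and $\eta^*\ge1/10$ for all $p$.*

*(iii) With a convex loss, $\eta^*\le7/32$ if $p\ge6$ and $\mathbb E|\varepsilon|<\infty$.*

Put $\omega(z)=\log(1+|z|)$ for a logarithmic loss and $\omega(z)=|z|$ for a convex one. As in the analysis of $L^1$ regression by Ellis and Morgenthaler (1992), the task is to show that the outliers carry less than half of the mass of $\omega(u)$.

**Lemma 3** *In each of the following cases there are $\kappa<1/2$ and $C_1$, depending only on $\eta$, such that*

$$\mathbb E\pi\omega(u)\le\kappa\,\mathbb E\omega(u)+C_1\tag{11}$$

*for all $u\in\mathcal A$ and all $\pi$ admissible at level $\eta$:*

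*(a) $\omega(z)=\log(1+|z|)$ and $\eta<1/4$;*

*(b) $\omega(z)=|z|$, $p=2$ and $\eta<1/4$;*

*(c) $\omega(z)=|z|$ and $\eta<1/10$.*

*Proof* (a) Choose $\delta\le1/64$ so that $\kappa=\eta/\{(\frac12-16\delta)(1-\delta)\}<1/2$. For $h,t>0$ we claim that

$$\mathbb E\pi1\{|u|>t\}\le\frac{\eta}{1/2-16\delta}\,\mathbb P(|u|>h)+\frac{C_\delta^2h^2}{t^2}.$$

This is clear if $\mathbb P(|u|>h)\ge\frac12-16\delta$. Otherwise, Lemma 2 with $w=1_{[-h,h]}$ gives $(\frac12-16\delta)\Lambda\le\mathbb P(|u|>h)$. The set $\{|u|>t\}$ is covered by $\{|u'|>t\}$ and the slabs $\{x^j\in B_j\}$, so the claim follows from (2) and Markov's inequality.

Take $h=t^{1-\delta}$ and integrate against $dt/t$ over $t\ge1$. This gives

$$\mathbb E\pi\log_+|u|\le\kappa\,\mathbb E\log_+|u|+C_\delta^2/(2\delta).$$

Finally, $0\le\omega(z)-\log_+|z|\le\log2$.

(b) Write $u=v_1(x^1)-v_2(x^2)$, so that $|u|=\int|1\{v_1>s\}-1\{v_2>s\}|\,ds$. Fix $s$, and let $a,a'$ be the measures of the two level sets. Complementing both if necessary, assume $a+a'\le1$. The set $E$ where the indicators differ satisfies

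$$\mathbb E\pi1_E\le\eta(a+a'),\qquad\mathbb P(E)=a+a'-2aa'\ge(a+a')/2.$$

Integration gives (11) with $\kappa=2\eta$ and $C_1=0$.

(c) It suffices to prove $\mathbb E\pi|u|\le\frac12\mathbb E|u|$ at level $1/10$. Applying this to $\pi+\alpha(1-\pi)$, with $\alpha=1/10-\eta$, then gives $\kappa=(\frac12-\alpha)/(1-\alpha)$.

Suppose that $\mathbb E(1-2\pi)|u|<0$. The function $m\mapsto\mathbb E(1-2\pi)|u+m|$ is continuous and tends to infinity with $|m|$. After shifting $u$, we may assume that its minimum is at $0$. Its one-sided derivatives there provide a function $s$ with

$$|s|\le1,\qquad su=|u|,\qquad\mathbb E(1-2\pi)s=0.$$

Changing sign and scale, assume that $\sigma:=\mathbb Es=2\mathbb E\pi s\in[0,1/5]$ and $\mathbb E|u|=1$.

Put $F=|u|-\sigma u=(s-\sigma)u$, and let $\Pi$ be the orthogonal projection onto $\mathcal A$. Let $u^t$ denote $u$ with its $j$th argument fixed at $t$. Then

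$$\mathbb E(F\mid X^j=t)=\mathbb E(|u^t|-\sigma u^t)\ge\mathbb E(s-\sigma)u^t=\mathbb EF-\mathbb E(s-\sigma)u_j.$$

The functions $\mathbb E(F\mid X^j)-\mathbb EF+\mathbb E(s-\sigma)u_j$ are thus nonnegative, and they sum to $\Pi F$. By (2), $\mathbb E(\pi\,\Pi F)\le\mathbb EF/10$.

For the remainder $F-\Pi F=|u|-\Pi|u|$, we adapt the spectral argument of Latała and Oleszkiewicz (1994). Let $a_k$ be the squared norm of the order-$k$ part of the Hoeffding decomposition of $|u|$. Then

$$\sum_kka_k=\sum_j\mathbb E\operatorname{Var}(|u|\mid X^i,\ i\ne j)\le\sum_j\operatorname{Var}u_j\le\mathbb Eu^2=\sum_ka_k.$$

Hence $\|F-\Pi F\|_2^2=\sum_{k\ge2}a_k\le a_0=1$. The remainder is centered and $\operatorname{Var}\pi\le9/100$, so

$$\mathbb E\pi F-\mathbb EF/10\le3/10.\tag{12}$$

On the other hand, $F=(1-\sigma)|u|+2\sigma u_-$. Put $y=\mathbb Eu_-$. Since $\mathbb E\pi|u|>1/2$ and $\mathbb Eu_+=1-y$, we have $\mathbb E\pi u_-\ge(y-\frac12)_+$. Therefore $\mathbb E\pi u_--y/10\ge-1/20$, and

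$$\mathbb E\pi F-\mathbb EF/10>\tfrac25(1-\sigma)-\tfrac1{10}\sigma\ge\tfrac3{10}.$$

This contradicts (12). □

*Proof of Theorem 4* By Theorem 1, parts (i) and (ii) require only stability below the stated levels. We first show that, for a constant depending on $p$ and $\varphi$,

$$\omega(\|u\|_\infty)\le CK\,\mathbb E\omega(u),\qquad u\in\mathcal A_K.\tag{13}$$

If $v=\sum c_k\varphi_k\in\mathcal V_K$, then $\|v\|_\infty\le C\max|c_k|$ and $c_k=K\int v\varphi_k$. Each $\varphi_k$ is bounded and has support of length $O(1/K)$. Hence $|v|\ge c\|v\|_\infty$ on a set of measure at least $c/K$.

For $u\in\mathcal A_K$, either $|u|\ge\|u\|_\infty/2$ almost everywhere, or some component has oscillation at least $\|u\|_\infty/(2p)$. In the second case, every section of $u$ in that direction has supremum norm at least $\|u\|_\infty/(4p)$. In both cases $\mathbb P(|u|\ge c'\|u\|_\infty)\ge c'/K$, and concavity of $\omega$ on $\mathbb R^+$ gives (13).

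Fix $\eta<\eta'$ in the relevant range of Lemma 3, and take $\kappa$ and $C_1$ for level $\eta'$. Choose $\alpha>0$ with $2\kappa+7\alpha<1$, and $h$ with $\mathbb P(|\varepsilon|>h)\le\eta'-\eta$. Let $Z_i=1$ if observation $i$ is an outlier or $|\varepsilon_i|>h$, and $Z_i=0$ otherwise. Then $\mathbb P(Z=1\mid\mathbf X)$ is admissible at level $\eta'$. Fix $g_0\in\bigcup_K\mathcal A_K$ with $\|g_0-f\|_1\le1$.

Both types of loss satisfy $\ell(z)/\omega(z)\to1$ and $|\ell(y-z)-\ell(y)|\le\omega(z)+c_0$ for some $c_0$. With $r_i=Y_i-g_0(\mathbf X_i)$, considering the two values of $Z_i$ separately gives

$$\ell(r_i-z)-\ell(r_i)\ge(1-\alpha-2Z_i)\,\omega(z)-2|f-g_0|(\mathbf X_i)-C.$$

Apply (5) to the sets $\{|u|>t\}$ and $\{Z=1,|u|>t\}$, $u\in\mathcal A_{K_n}$, and integrate against $d\omega(t)$ up to $\|u\|_\infty$. By (13) and $K_n^2\log n=o(n)$, the empirical means of $\omega(u)$ and $Z\omega(u)$ are within $2\alpha\mathbb E\omega(u)$ of their expectations. This holds for all $u\in\mathcal A_{K_n}$ with probability tending to one. Then (11) yields

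$$\mathcal L_n(g_0+u)-\mathcal L_n(g_0)\ge(1-2\kappa-7\alpha)\,\mathbb E\omega(u)-C',$$

where $C'$ does not depend on $f$, $P$ or $p$. By (3) and subadditivity, $\int\omega(\hat f_n-f)$ is bounded by another such constant with probability tending to one. Markov's inequality gives (4).

For (iii), let $S=\sum_{j=1}^6\operatorname{sign}(x^j-\frac12)$ and $E=\{|S|\ge4\}$. This event is the example used by Hitczenko and Kwapień (1994) for tails of sign sums. The values $0,2,4,6$ of $|S|$ have probabilities $10/32$, $15/32$, $6/32$, $1/32$. Consequently

$$\mathbb P(E\mid X^j)=\tfrac7{32}\quad\text{for all }j,\qquad\mathbb E|S|1_E=\mathbb E|S|1_{E^c}=\tfrac{15}{16}.$$

For $0<\alpha<1$, the function $\pi=1_E+\alpha1_{E^c}$ is admissible at level $(7+25\alpha)/32$. Take $f=0$ and outliers equal to $HS(x)$. As $H\to\infty$,

$$\mathbb E\{\ell(Y-HS)-\ell(Y)\}\le H\,\mathbb E(1-\pi)|S|-\mathbb E\pi\ell(HS)=-\{\tfrac{15}8\alpha+o(1)\}H.$$

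Fix a large $H$ and approximate $HS$ by a finite wavelet sum. By (3), $\mathcal L_n(\hat f_n)-\mathcal L_n(0)\le-\alpha H$ with probability tending to one.

We also have $\ell(y-z)-\ell(y)\ge-\min(|y|,|z|)$ and $|Y_i|\le6H+|\varepsilon_i|$. Therefore

$$\mathcal L_n(\hat f_n)-\mathcal L_n(0)\ge-\tfrac{\alpha H}4-6H\,P_n\big(|\hat f_n|>\tfrac{\alpha H}4\big)-\frac1n\sum_i|\varepsilon_i|.$$

If $\mathbb E|\varepsilon|<\alpha H/4$, the empirical proportion on the right must be at least $\alpha/12$ with probability tending to one. The uniform law for VC classes gives $\liminf_n\mathbb P(|\hat f_n(\mathbf X)|>\alpha H/4)\ge\alpha/12$. Since $H$ is arbitrary, (4) fails for every $\alpha$. □

**Remark 1** Some restriction on the dependence between covariates is necessary. For $0<a\le1$, the design density equal to $a$ on $G$ and $2-a$ elsewhere has uniform marginals. The proof of Theorem 1 then shows that no estimator is stable at level $a/4$.

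## 4 Numerical values and consequences for implementation

Table 1 evaluates Theorems 2 and 4 at standard normal errors, with the tuning constants of Amato et al. (2022). For the Welsh loss, $b=1-(1+2/M^2)^{-1/2}$. For the biweight, $b$ equals $3M^{-2}-9M^{-4}+15M^{-6}$ to the accuracy shown.

**Table 1** Marginal breakdown points

| Loss | $b$ | $p=2$ | $p\ge6$ |
|---|---|---|---|
| Huber or $L^1$ | – | 0.25 | between 0.1 and 0.21875 |
| Welsh, $M=2.11$ | 0.1693 | 0.2269 | 0.2269 |
| Biweight, $M=4.685$ | 0.1194 | 0.2341 | 0.2341 |
| Cauchy, any $M$ | – | 0.25 | 0.25 |

More generally, with $p\ge6$ and integrable errors, a bounded loss beats every convex Lipschitz loss whenever $b<2/9$.

The algorithm of Amato et al. (2022) starts from a Huber fit with a group Lasso penalty. In the setting of Table 1 with $p\ge6$, this starting point is unstable at levels between $7/32$ and $0.234$, although the global minimizer of the biweight criterion is stable. Our results do not say whether the subsequent descent recovers.

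## 5 Conclusions

With independent uniform covariates, additivity protects wavelet M-estimators against clustered outliers, provided that the outliers occupy a limited share of every slab. The optimal share is $1/4$ for any number $p\ge2$ of components, and the Cauchy loss attains it. A bounded loss tolerates exactly half of what it tolerates in the location model. Convex Lipschitz losses are optimal for two components and, with integrable errors, suboptimal for six or more.

We have not determined the exact value for convex losses when $p\ge3$, and we do not claim that the level in Theorem 3 is sharp. The results concern global minimizers with a fixed tuning constant. They bound the estimation error and do not give selection consistency. Dependent covariates, an estimated scale and the regime $Kp>n$ remain to be treated.
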